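# COUNTING CLUSTERS ACROSS AN ARBITRARILY SMALL EIGEN-GAP: A NEARLY-LINEAR TIME ALGORITHM FOR PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eigen-gap heuristic takes the number of clusters $k$ of a graph to be the position of a gap in its spectrum. When the gap is small and $k$ is large, stochastic trace estimation is too noisy to find this position exactly in nearly-linear time. We show that on weighted planar graphs every eigenvalue ratio above 1 suffices: all $n$ eigenvalues of the normalised Laplacian can be computed within a factor $1+\epsilon$ in $n\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ time. The main tool is an inequality for totally nonnegative matrices. It also yields the number of spanning trees of a planar graph, with inverse-polynomial relative error, in nearly-linear time.

## 1 INTRODUCTION

Spectral clustering needs the number of clusters $k$ as input, and the usual way to choose $k$ is to look for a gap between consecutive eigenvalues (von Luxburg, 2007). The paper *Finding the Number of Clusters in a Graph: A Nearly-Linear Time Algorithm*, cited below as (FNC), proposes to locate this gap by counting eigenvalues with Chebyshev polynomials and Hutchinson's estimator. Its main theorem assumes a gap that grows with $k$, and its Remark 2 suggests that any eigenvalue ratio above 1 would do.

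That remark raises a question: can one count *exactly*, in nearly-linear time, across a gap that is barely there? The analysis in (FNC) does not settle this. It approximates the spectral density in Wasserstein distance, and moving one eigenvalue across the gap changes that distance by at most $2/n$. Moreover, one Hutchinson sample for a rank-$k$ projector can have variance of order $k$, so about $k$ samples are needed. Small gaps at large $k$ occur even in simple graphs: a cycle with alternating weights $1\pm\gamma$ has a gap of width about $2\gamma$ at $k=n/2$.

We answer the question for planar graphs, which include pixel grids and planar meshes.

**Theorem 1** (Informal Statement of Theorems 5 and 6). *Let $G$ be a planar graph with $n$ vertices and polynomially bounded weights. All eigenvalues of its normalised Laplacian can be computed within a factor $1+\epsilon$ in expected time $n\cdot\mathrm{poly}(\epsilon^{-1}\log n)$. In particular, the position of every gap of constant ratio above 1 is found exactly in nearly-linear time. The log-determinant of a positively shifted Laplacian of $G$ can be computed to $p$ bits in expected time $n\cdot\mathrm{poly}(p,\log n)$.*

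The proof rests on the following fact (Theorem 9). If all minors of a matrix with $j\times j$ blocks $A,B,C,D$ are nonnegative, then
$$\det B\cdot\det C\le 2^{-j^2}\cdot\mathrm{per}\begin{pmatrix}A&B\\C&D\end{pmatrix}.$$
Hence one of the two off-diagonal blocks always has logarithmic numerical rank. We deduce that the dense matrices arising in planar nested dissection can be compressed to nearly-linear size, whatever the weights and the geometry.

**Related Work.** Exact eigenvalue counts and determinants are classically obtained by elimination. On planar graphs nested dissection takes $O(n^{3/2})$ time, or $O(n^{\omega/2})$ time with fast matrix multiplication (Lipton et al., 1979; Alon & Yuster, 2013). As far as we know, these were the best worst-case bounds for both problems of Theorem 1. Stochastic methods estimate eigenvalue counts and gaps (Di Napoli et al., 2016; Musco et al., 2018; Benzi et al., 2024) and spanning tree counts (Durfee et al., 2017), but their cost is polynomial in the inverse accuracy.

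Compressing the matrices of nested dissection is an established idea in numerical analysis (Xia et al., 2009). The rank bounds we know of in that literature assume geometric regularity and bounded ellipticity (Bebendorf & Hackbusch, 2003), and we need neither. Our use of planarity parallels the use of Monge matrices for shortest paths (Fakcharoenphol & Rao, 2006).

Total nonnegativity in planar networks is due to Curtis et al. (1998) and Fomin (2001), and its periodic form on a cylinder appears in Lam & Pylyavskyy (2012). Theorem 9 is proved by overlaying two coloured path families, a technique we take from the theory of Temperley–Lieb immanants (Rhoades & Skandera, 2005). We have not seen the inequality itself, or its consequence for numerical rank, stated before.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $G$ be a simple graph with $n$ vertices, none isolated, and edge weights in $[1,U]$. Its adjacency and degree matrices are $A_G$ and $D_G$. We set $L_G\triangleq D_G-A_G$ and $N_G\triangleq D_G^{-1/2}A_GD_G^{-1/2}$. The eigenvalues of $I-N_G$ are $0=\nu_1\le\dots\le\nu_n\le2$, and
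$$k_G(\theta)\triangleq|\{i:\nu_i\le\theta\}|.$$
It is standard that every nonzero eigenvalue of $L_G$ is at least $n^{-2}$. Hence every nonzero $\nu_i$ is at least $1/(n^3U)$.

For a matrix $M$, we write $M_{I,J}$ for a submatrix, $\|M\|$ for the spectral norm, and $\|M\|_{\max}$ for the largest absolute entry. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The *graph* of a symmetric matrix has an edge for each nonzero off-diagonal entry.

A symmetric matrix $M$ is *$\kappa$-dominant* if $\|M\|_{\max}\le1$, its off-diagonal entries are nonpositive, and its row sums are at least $\kappa>0$. Principal submatrices inherit this property. Such a matrix satisfies $\kappa I\preceq M\preceq2I$, and the Neumann series gives
$$M^{-1}(u,v)=\sum_{\text{walks }u=v_0,\dots,v_l=v}\ \frac{\prod_{i=1}^{l}|M(v_{i-1},v_i)|}{\prod_{i=0}^{l}M(v_i,v_i)}.\tag{1}$$
Thus $M^{-1}$ is nonnegative, with row sums at most $1/\kappa$.

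Running times count arithmetic operations and comparisons on real numbers. Randomness enters only through the next lemma. It follows by adding a ground vertex, sparsifying, and computing an approximate Cholesky factorisation.

**Lemma 2** (Spielman & Srivastava, 2011; Kyng & Sachdeva, 2016). *Let $C$ be a $\kappa$-dominant $b\times b$ matrix whose nonzero entries have magnitude at least $\kappa$. In $b^2\,\mathrm{poly}\log(2b/\kappa)$ time one can construct a symmetric linear operator $Q$ that is applied in $b\,\mathrm{poly}\log(2b/\kappa)$ time and, with probability at least $1/2$, satisfies $C^{-1}/2\preceq Q\preceq2C^{-1}$.*

### 2.2 Totally Nonnegative Matrices

A matrix with ordered rows and columns is *totally nonnegative* (TN) if all its finite minors are nonnegative.

**Lemma 3** (Whitney, 1952; Loewner, 1955). *Every square TN matrix is a limit of finite products of nonnegative matrices, each of which has at most one nonzero off-diagonal entry, in a position $(u,u\pm1)$.*

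**Lemma 4** (Curtis et al., 1998; Fomin, 2001). *Let $M$ be $\kappa$-dominant, with its graph drawn in a disc. Let $e_1,\dots,e_a,f_b,\dots,f_1$ be boundary points in this cyclic order. Suppose that each such point $e$ is joined by a curve to a vertex $e^\circ$, and that the whole drawing has no crossings. Then the matrix $\big(M^{-1}(e_x^\circ,f_y^\circ)\big)_{x,y}$ is TN.*

*Proof.* We include the argument because the vertices $e^\circ$ may repeat. It suffices to treat the full determinant when $a=b$. Let the columns of $E$ and $F$ be the indicator vectors of the $e_x^\circ$ and the $f_y^\circ$. Then
$$\det\begin{pmatrix}M&-F\\-E^\top&0\end{pmatrix}=(-1)^a\det M\cdot\det(E^\top M^{-1}F).$$
Consider a nonzero term in the permutation expansion of the left side. Its cycles through the $a$ extra indices give vertex-disjoint paths from the $e_x^\circ$ to the $f_y^\circ$. By planarity $e_x$ is joined to $f_x$, so there are exactly $a$ such cycles.

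A cycle of length $l$ has sign $(-1)^{l-1}$ and uses $l$ negative entries, so it contributes a negative factor. Summing over the rest of the permutation gives a principal minor of $M$, which is positive. Hence the left side is zero or has sign $(-1)^a$. $\square$

## 3 ALGORITHM

Our main result is the following.

**Theorem 5.** *There is a randomised algorithm that, given a planar graph $G$ with weights in $[1,U]$ and $\epsilon\in(0,1]$, returns numbers $\hat\nu_1,\dots,\hat\nu_n$ with*
$$\nu_i\le\hat\nu_i\le(1+\epsilon)\nu_i\qquad\text{for every }i.$$
*Its output is always correct, and its expected running time is $n\cdot\mathrm{poly}(\epsilon^{-1}\log(nU))$.*

**Remark 1.** *A graph may have several gaps, so we list them. Fix $\beta\ge1$ and report every $k$ with $\hat\nu_{k+1}>(1+\epsilon)\beta\hat\nu_k$. Every reported $k$ has $\nu_{k+1}>\beta\nu_k$, and every $k$ with $\nu_{k+1}>(1+\epsilon)^2\beta\nu_k$ is reported. An additive gap $\gamma$ in the spectrum of $N_G$ gives $\nu_{k+1}\ge(1+\gamma/2)\nu_k$, so additive gaps are covered too. For comparison, the hypothesis of (FNC) implies $\nu_{k+1}=\Omega(k)\cdot\nu_k$.*

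We derive Theorem 5 from a high-precision algorithm for determinants.

**Theorem 6.** *Let $p\ge\log_2(2n)$, and let $M$ be a $2^{-p}$-dominant $n\times n$ matrix with a planar graph. Then $\ln\det M$ can be computed with additive error at most $2^{-p}$ in expected time $n\cdot p^{O(1)}$.*

**Corollary 7.** *The weighted number of spanning trees $\tau(G)$ of a connected planar graph can be computed within a factor $1\pm\delta$ in expected time $n\cdot\mathrm{poly}\log(nU/\delta)$.*

*Proof.* By the matrix-tree theorem, $0\le\ln\det(L_G+sI)-\ln(sn\,\tau(G))\le n^3s$. Take $s=\delta/(4n^3)$, rescale, and apply Theorem 6. $\square$

The algorithm has three components. Section 3.1 compresses the inverse of a planar matrix on the boundary of a region. Section 3.2 uses this within nested dissection to compute log-determinants. Section 3.3 turns log-determinants into eigenvalue counts.

### 3.1 Compression of Port Matrices

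Fix a $\kappa$-dominant matrix $M$ whose graph $H$ has maximum degree 3 and is drawn on the sphere. Let $R$ be a vertex set such that $H[R]$ is connected. A *port* of $R$ is an edge $e$ with exactly one endpoint $e^\circ$ in $R$, and $\partial R$ is the set of ports. The *port matrix* of $R$ is
$$Z_R(e,f)\triangleq(M_{R,R})^{-1}(e^\circ,f^\circ),\qquad e,f\in\partial R.$$
It is symmetric and nonnegative, with row sums at most $\Lambda\triangleq3/\kappa$. Every port leaves $R$ into one face of $H[R]$. We list the ports of each face in cyclic order, from an arbitrary starting point.

**Lemma 8.** *Suppose that the $b$ ports of $R$ lie in $h$ faces, and that we are given $\tilde Z$ with $\|\tilde Z-Z_R\|_{\max}\le\eta\le1$. Let $g\triangleq h\log(2b\Lambda/\eta)$. In $b^2g^{O(1)}$ time one can construct a symmetric operator $\hat Z$ that is applied in $b\,g^{O(1)}$ time and satisfies $\|\hat Z-Z_R\|_{\max}\le5b\eta$.*

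The proof needs the inequality announced in the introduction.

**Theorem 9.** *Let $T=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ be TN, with blocks of size $j\times j$. Then $\det B\cdot\det C\le2^{-j^2}\,\mathrm{per}\,T$.*

We first prove a counting lemma. Fix indices $i_1,i_2,\ldots\in\{1,\dots,2j-1\}$. A *history of length $t$* is a sequence $x^0,\dots,x^t\in\{0,1\}^{2j}$ with $x^0=0^j1^j$ such that, for each $s\ge1$:

- $x^{s-1}$ and $x^s$ agree outside positions $i_s$ and $i_s+1$;
- in each of $x^{s-1}$ and $x^s$, the bits in these two positions differ.

Let $\mathrm{inv}(x)$ be the number of pairs $u<v$ with $x_u=1$ and $x_v=0$.

**Lemma 10.** *The number $n_t(x)$ of histories of length $t$ ending at $x$ is at most $2^{t-\mathrm{inv}(x)}$.*

*Proof.* The conditions on a history are affine equations over $\mathbb F_2$, and its last string is a linear function of it. Hence, for fixed $t$, all nonzero values of $n_t$ are equal.

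We use induction on $t$, the case $t=0$ being clear. If $n_t(x)>0$, then $n_t(x)=n_{t-1}(x)+n_{t-1}(x')$, where $x'$ is $x$ with positions $i_t$ and $i_t+1$ exchanged. If $n_{t-1}(x)>0$, the first paragraph gives $n_t(x)\le2n_{t-1}(x)$, which suffices. Otherwise $n_t(x)=n_{t-1}(x')\le2^{t-1-\mathrm{inv}(x')}$, and $\mathrm{inv}(x')\ge\mathrm{inv}(x)-1$. $\square$

*Proof of Theorem 9.* By continuity we may assume $T=E_1\cdots E_m$, with factors as in Lemma 3. Place a labelled particle on each of the sites $1,\dots,2j$. Give the first $j$ particles colour 0 and the others colour 1. In step $s$, each particle stays put or moves along the off-diagonal entry of $E_s$. A *trajectory* records the motion of all particles, and its weight is the product of all the matrix entries they use.

The permanent of $T$ is the total weight of the trajectories that end with one particle on each site. Call such a trajectory *valid* if particles of equal colour never share a site and the final colours read $1^j0^j$. In one step, particles that occupy distinct sites both before and after the step keep their order. So only the order-preserving term of a minor of $E_s$ can be nonzero. By the Cauchy–Binet formula, $\det B\cdot\det C$ is therefore the total weight of the valid trajectories.

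Group the trajectories by the number of particles on each site at each time. These numbers determine how many particles move in each step, so all trajectories in a group have the same weight. It suffices to show that at most a $2^{-j^2}$ fraction of each group is valid.

Fix a group containing a valid trajectory. Then no site ever holds more than two particles. Call a step a *split* if exactly one of the two particles on a doubly occupied site moves. If there are $c$ splits, then the group has exactly $2^c$ members, one for each choice of the moving particles.

Keep the particles in a list sorted by site, breaking ties by their previous order. The list can change only at a split. At the $s$th split the two particles involved occupy list positions $i_s$ and $i_s+1$, where $i_s$ depends only on the group. One choice of moving particle exchanges them, and the other does not.

In a valid trajectory these two particles have different colours. Hence the colour strings of the list form a history of length $c$, and this history determines the trajectory. It ends at $1^j0^j$, which has $j^2$ inversions. By Lemma 10, at most $2^{c-j^2}$ members of the group are valid. $\square$

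**From minors to ranks.** Fix $j$. Let $T$ be a TN matrix, possibly countably infinite, with row sums at most $\Lambda$. For a finite row set $I$ and a column set $J$, call $(I,J)$ *thick* if some $j$-element set $X\subseteq I$ satisfies
$$\sum_{Y\subseteq J,\ |Y|=j}\det T_{X,Y}>2^{-j^2/2}\Lambda^j,$$
and *thin* otherwise. The sum converges, as it is at most the product of the row sums over $X$. We write $I<I'$ if every element of $I$ precedes every element of $I'$.

**Lemma 11.** *(i) If $I<I'$ and $J'<J$, then $(I,J)$ and $(I',J')$ are not both thick.*

*(ii) Let $(I,J)$ be thin, and let the columns of $B$ be sums of pairwise disjoint groups of columns of $T_{I,J}$. Then $\sigma_j(B)\le|I|\Lambda2^{-j/2}$.*

*Proof.* (i) Fix $j$-element sets $X\subseteq I$ and $X'\subseteq I'$. Summing Theorem 9 over $j$-element sets $Y\subseteq J$ and $Y'\subseteq J'$ gives
$$\sum_{Y,Y'}\det T_{X,Y}\det T_{X',Y'}\le2^{-j^2}\sum_{Y,Y'}\mathrm{per}\,T_{X\cup X',\,Y'\cup Y}\le2^{-j^2}\Lambda^{2j}.$$
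The last step holds because the terms of these permanents are distinct terms in the product of the $2j$ row sums.

(ii) By multilinearity, the absolute values of the $j\times j$ minors of $B$ on rows $X$ sum to at most $\sum_Y\det T_{X,Y}$. The matrix of all $j\times j$ minors of $B$ has spectral norm $\sigma_1(B)\cdots\sigma_j(B)$. Hence $\sigma_j(B)^j\le|I|^j2^{-j^2/2}\Lambda^j$. $\square$

**Lemma 12.** *Let $R$ have $b$ ports, and let $F,F'$ be faces of $H[R]$. Cut the port list of each face into at most $q$ intervals, using the same intervals if $F=F'$. Then at most $5q$ of the resulting blocks $B$ of $Z_R$ between $F$ and $F'$ satisfy $\sigma_{2j}(B)>2b\Lambda2^{-j/2}$.*

*Proof.* Call these blocks *bad*. Erase everything except $H[R]$ and short stubs of the ports in $F$ and $F'$. Since $H[R]$ is connected, its faces are open discs. Remove a small disc from $F$, and one from $F'$ if $F'\ne F$. Extend the stubs, without crossings, to the boundaries of the removed discs.

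*Case of $F=F'$:* The drawing now lies in a disc. Let $I_1,I_2,I_3,I_4$ be distinct intervals in cyclic order. By Lemma 4, the submatrix with rows $I_1,I_2$ and columns $I_4,I_3$ is TN, where the columns are read backwards. By Lemma 11, the blocks $(I_1,I_3)$ and $(I_2,I_4)$ are not both bad. So the bad pairs of distinct intervals form an outerplanar graph, which has at most $2q$ edges. Counting both orientations and the diagonal gives at most $5q$ bad blocks.

*Case of $F\ne F'$:* The drawing lies in an annulus. Lift it, with the entries of $M_{R,R}$, to the universal cover, which is an infinite strip. The lifted ports of $F$ lie on one side and those of $F'$ on the other. Order both in the same direction along the strip.

For lifted ports $e$ of $F$ and $f$ of $F'$, let $T(e,f)$ be the walk sum (1) from $e^\circ$ to $f^\circ$ in the cover. This matrix has three properties.

- It is TN. Indeed, restricting the walks to a finite vertex set gives a matrix to which Lemma 4 applies, and $T$ is the entrywise monotone limit of these matrices.
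- It is invariant under the deck transformation.
- Walks lift uniquely, so summing $T(e,f)$ over all lifts $f$ of a port gives the corresponding entry of $Z_R$. In particular, its row sums are at most $\Lambda$.

Number the lifted row intervals $I_i$ and column intervals $J_y$ consecutively by integers. The deck transformation shifts $(i,y)$ by $(q_1,q_2)$, where $q_1,q_2\le q$ are the numbers of intervals. Write $J_{\le y}$ and $J_{\ge y}$ for the corresponding unions.

If $I_i$ is thin against the set of all columns, then Lemma 11(ii) shows that its row has no bad block. For every other $i$, convergence of the sums implies that the following integers exist:
$$\ell_i\triangleq\min\{y:(I_i,J_{\le y})\text{ is thick}\},\qquad r_i\triangleq\max\{y:(I_i,J_{\ge y})\text{ is thick}\}.$$

Suppose that no lift of a column interval has its index in $[\ell_i,r_i]$, a range that may be empty. Its block in row $i$ is then a sum of two matrices. One collects the lifts with index below $\ell_i$. The other collects the remaining lifts, whose indices exceed $r_i$. Lemma 11(ii) applies to both, so the block is not bad. Thus row $i$ has at most $\max\{0,r_i-\ell_i+1\}$ bad blocks.

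By Lemma 11(i), $r_i\le\ell_{i'}$ whenever $i<i'$ and both are defined. Let $i_1<\dots<i_m$ be the indices in $\{1,\dots,q_1\}$ with $\ell_i\le r_i$. Then
$$\ell_{i_1}\le r_{i_1}\le\ell_{i_2}\le\dots\le r_{i_m}\le\ell_{i_1+q_1}=\ell_{i_1}+q_2.$$
So there are at most $q_2+m\le2q$ bad blocks. $\square$

*Proof of Lemma 8.* Let $j\triangleq\lceil2\log_2(2\Lambda/\eta)\rceil$ and $\theta\triangleq2b\eta$. For each ordered pair of faces we process the corresponding block of $\tilde Z$ recursively.

Run Gaussian elimination with complete pivoting on the block for as long as the residual has an entry of magnitude above $2\theta$. If this ends after fewer than $j^2$ pivots, store the rank-one terms that were subtracted. Otherwise stop at the $j^2$th pivot, halve the row and column intervals, and recurse on the sub-blocks.

We claim that the recursion continues only at bad blocks. Let $\tilde B$ be a block of $\tilde Z$ whose counterpart in $Z_R$ is not bad. Then
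$$\sigma_{2j}(\tilde B)\le2b\Lambda2^{-j/2}+b\eta\le\theta,\qquad\sigma_1(\tilde B)\le2b\Lambda\le2^{j/2}\theta.$$
The product of $j^2$ pivots is, up to sign, a minor of $\tilde B$. Its magnitude is therefore at most
$$\sigma_1(\tilde B)\cdots\sigma_{j^2}(\tilde B)\le(2^{j/2})^{2j}\theta^{j^2}=(2\theta)^{j^2}.$$
So the pivots cannot all exceed $2\theta$ in magnitude, which proves the claim.

At depth $l\le\lceil\log_2b\rceil$, each list is cut into at most $2^l$ intervals of length $O(b/2^l)$. By Lemma 12 we visit $O(2^l)$ blocks at this depth. Hence each depth and pair of faces takes $O(b^2j^2)$ time and stores vectors of total length $O(bj^2)$. The stored terms sum to a matrix that is entrywise within $2\theta+\eta\le5b\eta$ of $Z_R$. We let $\hat Z$ be the average of this matrix and its transpose. $\square$

### 3.2 The LogDet Procedure

We first reduce the degrees and then dissect the graph.

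**Lemma 13.** *Let $M$ be $2^{-p}$-dominant. Form a graph $H$ on $n'\le2^{O(p)}$ vertices by replacing each vertex of the graph of $M$ with a tree, and attaching each incident edge to some vertex of that tree. With linearly many operations, plus $p^{O(1)}$, one can find a $2^{-O(p)}$-dominant matrix $M'$ with graph $H$ and an integer $a$ such that*
$$|\ln\det M-\ln\det M'-a\ln2|\le2^{-p-1}.$$

*Proof.* Let $M_0$ be the weighted Laplacian of the original edges in $H$, plus a diagonal matrix that shares each row sum of $M$ equally over the corresponding tree. Let $L_0$ be the unweighted Laplacian of the trees, and let $K$ be the least power of two with $K\ge2^{p+2}n'^2$.

Root the trees and write a vector as $x=Ey+Fz$, where $y$ holds the values at the roots and $z$ the differences along tree edges. This change of variables has determinant $\pm1$, and $E,F$ are $0/1$ matrices. Also $E^\top M_0E=M$ and $x^\top L_0x=\|z\|^2$. Taking a Schur complement gives
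$$\det(M_0+KL_0)=\det M\cdot\det(KI+Y),\qquad0\preceq Y\preceq F^\top M_0F.$$
Since $\|M_0\|\le2$, we have $0\le\ln\det(I+Y/K)\le2n'^2/K\le2^{-p-1}$. Divide $M_0+KL_0$ by a suitable power of two to obtain $M'$. $\square$

We replace each vertex by a path and attach its edges in their cyclic order, one per path vertex. This preserves planarity and multiplies $n$ by $O(1)$. So from now on $M$ is $\kappa$-dominant with $\kappa=2^{-O(p)}$ and $\kappa\le\min\{2^{-p},1/(2n)\}$, and its plane graph $H$ has maximum degree 3.

**The dissection.** Every plane triangulation on $N$ vertices has a simple cycle of length $O(\sqrt N)$ with at most $2N/3$ vertices strictly on each side, and this cycle can be found in linear time (Miller, 1986).

We build a forest of *regions* whose roots are the components of $H$. If $|R|\le3$, set $S_R\triangleq R$. Otherwise triangulate $H[R]$ and let $S_R$ be the vertex set of such a cycle. The children of $R$ are the components of $H[R\setminus S_R]$. The forest has $\Delta=O(\log n)$ levels. It is built, together with the port lists, in $O(n\log n)$ time.

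**Lemma 14.** *The ports of each region $R$ lie in at most $\Delta$ faces of $H[R]$. Moreover, $\sum_R(|\partial R|+|S_R|)^2=O(n\log^3n)$.*

*Proof.* Each port of $R$ ends in $S_A$ for a proper ancestor $A$. The cycle through $S_A$ is a connected curve that avoids $H[R]$, so it lies in a single face of $H[R]$. This proves the first statement.

Let $e(R,A)$ count the ports of $R$ that end in $S_A$. Regions on one level are disjoint, so on each level $\sum_Re(R,A)\le3|S_A|$. By Cauchy–Schwarz,
$$\sum_R|\partial R|^2\le\Delta\sum_A\sum_Re(R,A)^2\le9\Delta^2\sum_A|S_A|^2.$$
Finally, $\sum_A|S_A|^2=O(\sum_A|A|)=O(n\Delta)$. $\square$

**Merging regions.** Fix a region $R$ and write $S=S_R$. Let $Z$ be the direct sum of the port matrices of its children. For a port $e$ of a child and $s\in S$, let $W(e,s)\triangleq|M(e^\circ,s)|$ if $e$ ends at $s$, and $W(e,s)\triangleq0$ otherwise. The Schur complement of $M_{R,R}$ onto $S$ is
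$$C_R=M_{S,S}-W^\top ZW.\tag{2}$$
Applying the determinant formula for Schur complements recursively gives $\ln\det M=\sum_R\ln\det C_R$. By block inversion, $Z_R$ is obtained by selecting rows and columns, possibly with repetition, of
$$\begin{pmatrix}Z&0\\0&0\end{pmatrix}+\begin{pmatrix}ZW\\I\end{pmatrix}C_R^{-1}\begin{pmatrix}ZW\\I\end{pmatrix}^{\!\top}.\tag{3}$$

The matrix $C_R$ is $\kappa$-dominant. By (2), its off-diagonal entries are nonpositive and its diagonal entries are at most 1. With $R'=R\setminus S$ and $v=M_{R,R}\mathbf 1$, its vector of row sums is $v_S-M_{S,R'}(M_{R',R'})^{-1}v_{R'}\ge v_S\ge\kappa\mathbf 1$.

The next lemma lets us work with $C_R$ through matrix-vector products.

**Lemma 15.** *Let $C$ be a $\kappa$-dominant $b\times b$ matrix, and let $P\ge\log_2(2b/\kappa)$ be an integer. Suppose that a symmetric operator $\hat C$ is applied in time $t\ge b$ and satisfies $\|\hat C-C\|_{\max}\le\kappa/(20b)$. In expected time $bt\,P^{O(1)}$ one can compute:*

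*(i) a linear operator $Y$, applied in time $tP^{O(1)}$, with $\|Y-\hat C^{-1}\|\le2^{-P}\|\hat C^{-1}\|$;*

*(ii) the value $\ln\det\hat C$ with additive error $O(P^2b\,2^{-P}/\kappa)$.*

*Proof.* (i) Write out $\hat C$ using $b$ products, and replace by zero every off-diagonal entry greater than $-\kappa/(20b)$. The result $C'$ is entrywise within $\kappa/(10b)$ of $C$. So $C'/2$ is $\Omega(\kappa)$-dominant, and both $C'$ and $\hat C$ lie between $0.9C$ and $1.1C$.

Lemma 2, with parameter $\Omega(\kappa/b)$, gives an operator $Q$ such that the eigenvalues of $\hat CQ$ lie in $[1/3,3]$ with probability at least $1/2$. Set
$$Y\triangleq\frac Q3\sum_{i<m}(I-\hat CQ/3)^i,\qquad\text{so that}\qquad I-\hat CY=(I-\hat CQ/3)^m.$$
In the successful case $\|I-\hat CY\|_F=O(\sqrt{b/\kappa})\,(8/9)^m$, which is at most $2^{-P}$ for some $m=O(P)$. We check this bound by applying $I-\hat CY$ to all $b$ unit vectors, and draw a new $Q$ if it fails.

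(ii) For $s>0$ let $X_s\triangleq s(\hat C+2sI)^{-1}$. Then $0\preceq X_s\preceq I/2$, and
$$\ln\det(\hat C+sI)-\ln\det(\hat C+2sI)=-\sum_{l\ge1}\frac{\mathrm{tr}(X_s^l)}{l}.$$
Part (i), applied to $(\hat C+2sI)/(1+2s)$, approximates $X_s$ with spectral error at most $2^{-P}$. It therefore approximates $X_s^l$ with error at most $l2^{-P}$. Truncate the series at $l=P$ and evaluate each trace on all unit vectors. The error is $O(Pb2^{-P})$.

Now sum over $s=2^i$ for $-P\le i<P$. The left side telescopes. Its two end terms are within $O(b2^{-P}/\kappa)$ of $\ln\det\hat C$ and $bP\ln2$, respectively. $\square$

---

**Algorithm 1:** LOGDET$(M,p)$

1. Reduce the degrees by Lemma 13, and build the forest of regions.
2. For each region $R$, processing children first:
   - compress the matrices $\tilde Z_{R'}$ of its children $R'$ by Lemma 8, and let $\hat Z$ be their direct sum;
   - apply Lemma 15 to $\hat C_R\triangleq M_{S,S}-W^\top\hat ZW$, obtaining $Y$ and an estimate $d_R$ of $\ln\det\hat C_R$;
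   - compute $\tilde Z_R$ column by column from (3), with $\hat Z$ and $Y$ in place of $Z$ and $C_R^{-1}$.
3. Return $a\ln2+\sum_Rd_R$, with $a$ from Lemma 13.

---

*Proof of Theorem 6.* We first bound the error. Suppose that the children's matrices have entrywise error at most $\eta\in[2^{-P},1]$. By Lemma 8, $\hat Z$ has entrywise error $O(n\eta)$. The quantities $n$, $\|Z\|$, $\|W\|$ and $\|C_R^{-1}\|$ are all at most $\kappa^{-O(1)}$. We also have
$$\hat C_R^{-1}-C_R^{-1}=\hat C_R^{-1}(C_R-\hat C_R)C_R^{-1}.$$
Hence (2) and (3) give an absolute constant $c$, independent of $P$, such that whenever $\eta\le\kappa^c$:

- $\hat C_R$ satisfies the hypothesis of Lemma 15;
- both $\|\tilde Z_R-Z_R\|_{\max}$ and $|\ln\det\hat C_R-\ln\det C_R|$ are at most $\eta\kappa^{-c}$.

Set $P\triangleq\lceil(c\Delta+c')\log_2(1/\kappa)\rceil$ for a large constant $c'\ge c$. At a region of height $i$, where leaves have height 0, use $\eta=2^{-P}\kappa^{-ci}$. By induction this is a valid error bound for the children, and all these bounds are at most $\kappa^{c'}$. There are at most $n$ regions, so $\sum_Rd_R$ has error at most
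$$n\kappa^{c'}+O(n^2P^22^{-P}/\kappa)\le2^{-p-1}$$
for large enough $c'$. Lemma 13 adds at most $2^{-p-1}$.

For the running time, note that $P=O(p^2)$, and let $b_R\triangleq|\partial R|+|S_R|$. The children of $R$ have at most $3b_R$ ports in total. By Lemmas 8 and 14, their compression takes $b_R^2p^{O(1)}$ time, and $\hat C_R$ is then applied in $b_Rp^{O(1)}$ time. So Lemma 15 and the computation of $\tilde Z_R$ take expected time $b_R^2p^{O(1)}$. By Lemma 14 the total is $n\cdot p^{O(1)}$. $\square$

### 3.3 The Main Algorithm and the Proof of Theorem 5

The matrix $L_G-\theta D_G$, whose inertia gives $k_G(\theta)$, is not dominant. We therefore use only positive shifts, and compensate with high precision.

**Lemma 16.** *Given a planar $G$, $\theta\in[1/(4n^3U),4]$ and $\zeta\in(0,1]$, one can compute an integer between $k_G(\theta)$ and $k_G((1+\zeta)\theta)$ in expected time $n\cdot\mathrm{poly}(\zeta^{-1}\log(nU))$.*

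*Proof.* Let $x_i\triangleq\theta/(\theta+\nu_i)\in(0,1]$. If $\nu_i\le\theta$ then $x_i\ge1/2$, and if $\nu_i>(1+\zeta)\theta$ then $x_i\le1/2-\zeta/6$. Let $d\triangleq\lceil72\zeta^{-2}\ln(8n)\rceil$ and
$$q(x)\triangleq\sum_{a\ge(1/2-\zeta/12)d}\binom da x^a(1-x)^{d-a}.$$
This binomial tail takes values in $[0,1]$ on $[0,1]$, and Hoeffding's inequality gives
$$k_G(\theta)-\tfrac18\le\sum_iq(x_i)\le k_G((1+\zeta)\theta)+\tfrac18.$$
The absolute values of the coefficients of $q$ sum to at most $3^d$. So it suffices to compute the moments $m_l\triangleq\sum_ix_i^l$, for $1\le l\le d$, with error at most $3^{-d}/8$. We then round the resulting estimate of $\sum_iq(x_i)$ to the nearest integer.

Define
$$f(z)\triangleq\ln\det\big(L_G+\theta(1+z)D_G\big)-\ln\det(L_G+\theta D_G)=\sum_i\ln(1+zx_i).$$
After rescaling, Theorem 6 evaluates $f$ on $[0,1]$ with error at most $2^{1-p}$, provided that $p$ exceeds a constant multiple of $\log(nU)$.

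Let $h\triangleq1/(16nd^23^d)$. By the mean value theorem for finite differences, there is $\xi\in[0,lh]$ with
$$\frac{(-1)^{l-1}}{(l-1)!\,h^l}\sum_{a=0}^l(-1)^{l-a}\binom la f(ah)=\sum_i\Big(\frac{x_i}{1+\xi x_i}\Big)^l.$$
The right side is within $nl^2h\le3^{-d}/16$ of $m_l$. The errors in evaluating $f$ change the left side by at most $2^{d+1-p}h^{-d}$. This is at most $3^{-d}/16$ for some $p=O(d^2+\log(nU))$. Only $d+1$ calls to LOGDET are needed, which gives the stated time. $\square$

*Proof of Theorem 5.* Let $\zeta\triangleq\epsilon/3$ and $\theta_l\triangleq(1+\zeta)^l/(4n^3U)$. Apply Lemma 16 to $\theta_0,\theta_1,\dots$, ending with the first $\theta_l\ge2$. These $O(\epsilon^{-1}\log(nU))$ calls return integers $c_l$ with
$$k_G(\theta_l)\le c_l\le k_G(\theta_{l+1}).$$
The sequence is nondecreasing, $c_0$ is the number of zero eigenvalues, and the last term is $n$.

Set $\hat\nu_i\triangleq0$ for $i\le c_0$, and $\hat\nu_i\triangleq\theta_{l+1}$ for $c_{l-1}<i\le c_l$. In the second case $\theta_{l-1}<\nu_i\le\theta_{l+1}$. Hence $\nu_i\le\hat\nu_i\le(1+\zeta)^2\nu_i\le(1+\epsilon)\nu_i$. The running time follows from Lemma 16. $\square$

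## 4 DISCUSSION

Nested dissection needs only small separators, whereas Theorem 6 uses planarity itself. Extending the theorem even to subgraphs of the two-layer grid would count the triangles of an arbitrary $N$-vertex graph in $N^2\,\mathrm{poly}\log N$ time.

To see this, we follow the trace reduction of Musco et al. (2018). Let $A$ be the adjacency matrix and let $t=N^{-5}$. Then
$$-\ln\det(I-tA)=\frac{t^2\,\mathrm{tr}A^2}{2}+\frac{t^3\,\mathrm{tr}A^3}{3}+O(t^3/N),$$
so $O(\log N)$ bits of the left side determine the number of triangles. In the $N\times N\times2$ grid, represent vertex $i$ by row $i$ of the upper layer joined at $(i,i)$ to column $i$ of the lower layer. Represent an edge $\{i,l\}$ with $i<l$ by the vertical edge at $(i,l)$. Lemma 13 transfers the determinant to this graph, which has $2N^2$ vertices and square-root separators.

This barrier concerns determinants only. We do not settle exact counting across a small gap in general graphs. We have also not optimised the polylogarithmic factors, which are large, and we report no experiments.
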